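\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Systematic DFT Frames: Maximally Even Patterns Minimize the Variance at All Sufficiently Low or High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
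\maketitle

\begin{abstract}
A systematic frame for an $(n,k)$ BCH-DFT code is specified by the positions of its $k$ data samples. Equal spacing minimizes the variance of the codewords, but it is available only when $k$ divides $n$. We prove that there is an absolute constant $R$ such that, whenever $n\ge Rk$ or $n\ge R(n-k)$, the minimizers are exactly the cyclic shifts of the \emph{maximally even} pattern $\{\lfloor jn/k\rfloor\}$. We then consider all criteria $\sum\phi(\lambda_i)$ on the eigenvalues of the data subframe, where $\phi$ is convex, analytic at $1$, and has $\phi''(1)>0$. For each of them the same pattern is optimal once $n\ge R_\phi k\log k$. The factor $\log k$ can be removed if and only if $\phi$ grows at least logarithmically at $0$, and its order is sharp when $\phi$ is bounded at $0$. The constants are not computed, and intermediate rates are not covered.
\end{abstract}

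\section{Introduction}

A {\it frame} represents a vector by more coefficients than its dimension, and it is {\it systematic} if the vector itself appears among those coefficients. Vaezi and Labeau \cite{VL,VL2} introduced systematic frames for BCH-DFT codes in order to use them in distributed source coding. Any $k$ of the $n$ positions may carry the data. If $\lambda_1,\dots,\lambda_k$ are the eigenvalues of the Gram matrix of the chosen rows, encoding multiplies the variance by $\frac1k\sum1/\lambda_i$. For a fixed number of quantization levels, this factor governs the reconstruction error, so the design problem is to minimize it. The same quantity appears in the placement of pilots \cite{NC} and of redundant carriers \cite{St} in OFDM, where equally spaced and quasi-uniform placements have been proposed.

When $k\mid n$, equal spacing gives a tight frame and is optimal \cite{VL}. For the remaining codes, \cite{VL} replaces $\sum1/\lambda_i$ by $\prod\lambda_i$ and observes numerically that the positions should be as even as possible. The determinant is tractable because its negative logarithm is a convex pair energy. Such energies are minimized by the most homogeneous configurations of Hubbard \cite{Hu} and of Pokrovsky and Uimin \cite{PU}, also called {\it maximally even} sets \cite{CD}. However, the two criteria do not rank patterns in the same order (Table~\ref{tab}), and the variance is not a pair energy. Recent work gives the exponential rate of the worst conditioning \cite{SU} and the second-order behavior at equally spaced nodes \cite{WA}. We know of no earlier proof that identifies the exact minimizer of the variance on an interval of rates. In a related many-body problem, the one-dimensional Falicov--Kimball model, Lemberger's theorem identifies the ground states under a condition that deteriorates exponentially with the period \cite{Le,GU}.

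We show that the maximally even pattern is the only minimizer, up to cyclic shifts, as soon as $k/n$ or $1-k/n$ is below an absolute constant. No bound on $k$ and no arithmetic condition is needed. At low rates we also determine which convex eigenvalue criteria, analytic and nondegenerate at $1$, share this property. They are exactly those that grow at least as fast as a positive multiple of $-\log\lambda$ at $0$. Every other such criterion, including the mean-squared error and the mutual information at finite signal-to-noise ratio, is still optimized by the same pattern when $n/k$ exceeds a constant times $\log k$.

The difficulty is uniformity in $k$. The minimum of $\sum1/\lambda_i$ typically exceeds $k$ by an amount proportional to $k$, whereas the next pattern may be worse by only $O(k^{-2})$. Approximating the two values separately is therefore useless. We instead bound the {\it difference} between the spectral moments of the two patterns by the logarithm of the ratio of their determinants. The proof rests on two symmetries: when $\gcd(n,k)=1$, one sample of the maximally even pattern can be moved by one position so that the result is both a reflection and a translate of the original. We also borrow the comparison with an ordered family of ground states from Aubry--Mather theory \cite{AL}, and we use para-orthogonal polynomials \cite{Si}. Our count of large increments is a discrete relative of the functionals studied by Nguyen \cite{Ng}.

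Section~\ref{sec:def} collects the known inequalities that we need. Section~\ref{sec:dft} describes systematic DFT frames and their determinants. Section~\ref{sec:eig} proves the main eigenvalue inequality, and Section~\ref{sec:class} uses it to find the best frames. Section~\ref{sec:con} concludes.

\section{Definitions and Preliminaries}
\label{sec:def}

Throughout, $2\le k<n$ and $\rho=k/n$. The letters $c,C$ denote positive absolute constants that may change from line to line; a subscript shows any further dependence. Matrices are indexed by $\Z_k=\{0,\dots,k-1\}$, with circular distance $d(i,j)$, and $\br i=1+d(i,0)$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $1_J$ for the coordinate projection onto $J$. Put
\[
s(t)=\frac k\pi\sin\frac{\pi t}k,\qquad K(t)=\frac{\sin\pi t}{\pi s(t)} .
\]
Then $\frac2\pi d(i,j)\le|s(i-j)|\le d(i,j)$ and $s(m)^{-2}=\sum_{l\in\Z}(m+lk)^{-2}$.

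Let $\cT_m$ be the span of the $m$ functions $e^{2\pi\ii lt/k}$, $l=-\frac{m-1}2,\dots,\frac{m-1}2$, with $\|f\|^2=\int_0^k|f|^2$. We identify $f\in\cT_k$ with its vector of values on $\Z_k$. Then $\int_0^kfg=f^Tg$ and $f(t)=e_t^Tf$, where $e_t=K(\cdot-t)$. Subharmonicity and Parseval's identity on horizontal lines give
\begin{equation}\label{eq:PP}
\sum_{j\in\Z_k}\ \sup_{t\in\mathbb C,\ |t-j|\le3}|f(t)|^2\le C\|f\|^2,\qquad f\in\cT_k\cup\cT_{k+1}.
\end{equation}

\begin{pro}[Klein and Lidskii inequalities \cite{Ca,Bh}]\label{pro:trace}
Let $A,B$ be Hermitian matrices of the same size and let $f$ be real valued.\\
i. If $f(\lambda)\ge f(\mu)+f'(\mu)(\lambda-\mu)$ for all eigenvalues $\lambda$ of $A$ and $\mu$ of $B$, then
$\tr f(A)\ge\tr[f(B)+f'(B)(A-B)]$.\\
ii. $|\tr f(A)-\tr f(B)|$ is at most the Lipschitz constant of $f$ times the trace norm of $A-B$.
\end{pro}

Let $H_{ij}=\frac\pi k\cot\frac{\pi(i-j)}k$ for $i\ne j$, and $H_{ii}=0$. A real vector $b$ is {\it admissible} if it differs by a constant vector from $Hh$, where $\|h\|_\infty\le c_0$ and $c_0$ is a sufficiently small absolute constant. We write $e^b$ for $\operatorname{diag}(e^{b_i})$. Since $\sum_l|H_{il}-H_{jl}|\le C\log\br{i-j}$, admissible vectors satisfy
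\begin{equation}\label{eq:slow}
e^{|b_i-b_j|}\le \br{i-j}^{1/4}.
\end{equation}

\begin{pro}[Conjugate function inequalities]\label{pro:H}
Suppose that $Z_{ij}=\alpha_i\beta_j/s(i-j)+O(\br{i-j}^{-2})$, where $|\alpha_i|,|\beta_j|\le1$ and the first term is omitted for $i=j$. Then $\|Z\|_{\ell^6\to\ell^6}\le C$, and $\|e^bZe^{-b}\|\le C$ for every admissible $b$.
\end{pro}

\begin{proof}
This is the discrete form of the following classical facts on the circle \cite[Chs.~III and VI]{Ga}. Conjugation is bounded on $L^6$ and from $L^\infty$ to BMO. The exponential of a real function of small BMO norm is an $A_2$ weight with bounded constant (John--Nirenberg). Conjugation is bounded on $L^2$ of such a weight (Hunt--Muckenhoupt--Wheeden).

Matrices with entries $O(\br{i-j}^{-2})$ obey both bounds, by \eqref{eq:slow} and Young's inequality. Regard vectors as step functions on $\mathbb R/k\Z$. Conjugation followed by averaging over unit cells differs from $H/\pi$ by a matrix of this kind. Hence $b$ has small BMO norm, $e^{2b}$ is an $A_2$ weight, and $H$ obeys both bounds. So does the matrix with all entries $1/k$, by the $A_2$ condition. Finally, $e^{\ii\pi(i-j)/k}/s(i-j)=H_{ij}+\ii\pi/k$ for $i\neq j$.
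\end{proof}

\section{DFT Frames}
\label{sec:dft}

\subsection{Systematic Frames and Their Patterns}

The generator matrix $G$ of an $(n,k)$ BCH-DFT code consists of $k$ cyclically consecutive columns of the unitary inverse DFT matrix, scaled by $\sqrt{n/k}$. Real codes have an additional unitary factor on the right, which affects nothing below. The rows of $G$ have unit norm and $G^HG=\frac nkI$. A {\it pattern} is a set of $k$ row indices in $\Z_n$. It determines an invertible submatrix $G_k$ and the systematic frame $GG_k^{-1}$. For white data, the ratio of codeword variance to data variance is \cite{VL}
\[
\sigma_y^2/\sigma_x^2=\tfrac1k\tr(G_kG_k^H)^{-1}.
\]

List a pattern as an increasing sequence of integers $(n_j)_{j\in\Z}$ with $n_{j+k}=n_j+n$, and write
\[
x_j=\rho n_j=j+\delta_j .
\]
The sequence $\delta$ has period $k$, and we also call it a pattern. Up to conjugation by a diagonal unitary matrix, $G_kG_k^H$ equals
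\[
A=\big(K(x_i-x_j)\big)_{i,j\in\Z_k}=I+V .
\]
This matrix has trace $k$ and the same spectrum as $\sum_je_{x_j}e_{x_j}^T$.

A pattern is {\it maximally even} if $\osc\delta=\max\delta-\min\delta<\rho$. For each real $y$, exactly one pattern has all $\delta_j$ in $(y-\rho,y]$, namely $n_j=\lfloor(j+y)/\rho\rfloor$. These patterns are the cyclic shifts of $\{\lfloor jn/k\rfloor\}$, and their complements are maximally even too \cite{CD}. In particular they have a common spectrum, and we write $A_\star=I+V_\star$ for any of their matrices. We measure the distance from maximal evenness by
\[
\cD=\log\frac{\det A_\star}{\det A},\qquad
\cU(\delta)=\sum_{i\ne j}\frac{\lfloor|\delta_i-\delta_j|/\rho\rfloor}{s(i-j)^2}.
\]
Note that $\cU=0$ exactly for maximally even patterns. Until the end of Section~\ref{sec:eig}, $\rho$ is assumed to be below a sufficiently small absolute constant.

\subsection{Sums over Pairs}

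Sums involving $\eta$ run over $j\in\Z_k$ and $1\le m<k$, with $\eta=\delta_{j+m}-\delta_j$. For fixed $m$, these increments lie in $\rho\Z-m$ and add up to zero. Let $\eta^-\le0\le\eta^+$ be the points of this coset in $(-\rho,\rho)$; they coincide if the coset contains $0$. The increments $\eta_\star$ of a maximally even pattern take only these values, so their mean square is $\rho^2\{m/\rho\}(1-\{m/\rho\})$, where $\{\cdot\}$ is the fractional part. As $K(m+\eta_\star)^2=(1+O(\rho))\eta_\star^2/s(m)^2$, we obtain
\begin{equation}\label{eq:V2}
\tr V_\star^2=(2+O(\rho))\,k\rho^2\sum_{m\ge1}\frac{\{m/\rho\}(1-\{m/\rho\})}{m^2}.
\end{equation}

Given smooth functions $f_m$, let $\hat f_m$ be $f_m$ minus its affine interpolant at $\eta^\pm$, or minus its tangent if the two points coincide. Affine terms contribute equally to all patterns, so
\begin{equation}\label{eq:pair}
\sum f_m(\eta)-\sum f_m(\eta_\star)=\sum_{|\eta|\ge\rho}\hat f_m(\eta).
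\end{equation}
We have $(\eta-\eta^-)(\eta-\eta^+)\ge\eta^2/2$ for $\eta$ in the coset with $|\eta|\ge\rho$, and for every real $\eta$ with $|\eta|\ge2\rho$. For such $\eta$,
\begin{equation}\label{eq:convex}
\hat f_m(\eta)\ge\tfrac14\eta^2\min f_m'' ,
\end{equation}
provided that this minimum, taken over the convex hull of $\eta,\eta^-,\eta^+$, is nonnegative. The next lemma is a quantitative form of the classical result on pair energies \cite{Hu,PU}.

\begin{lem}\label{lem:det}
Every pattern satisfies
\[
\rho^2\,\cU\le\sum_{|\eta|\ge\rho}\frac{\min(\eta^2,|\eta|)}{s(m)^2}\le C\cD,
\qquad \sum_{|\eta|\ge\rho}K(m+\eta)^2\le36\,\cD .
\]
\end{lem}

\begin{proof}
The first inequality holds term by term. By the Vandermonde formula, $\cD$ equals \eqref{eq:pair} with $f_m(\eta)=-\log s(m+\eta)$. Here $f_m''=s(m+\eta)^{-2}$ and $s$ is $1$-Lipschitz, so \eqref{eq:convex} gives
\[
\hat f_m(\eta)\ge\frac{\eta^2}{4(s(m)+|\eta|)^2}.
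\]
For $|\eta|\ge\frac12$, convexity and $\hat f_m(0)\le0$ also give $\hat f_m(\eta)\ge2|\eta|\hat f_m(\frac12\operatorname{sgn}\eta)\ge c|\eta|/s(m)^2$. This proves the second inequality. The third follows from
$|K(m+\eta)|\le\min(1,|\eta|/s(m+\eta))\le3|\eta|/(s(m)+|\eta|)$.
\end{proof}

\section{Main Results on the Eigenvalues}
\label{sec:eig}

For a general pattern, $V$ is not small and its power series are of no use. We therefore truncate $V$ to a small matrix. The quadratic term is then a sum over pairs. The higher moments are estimated first for nearly even patterns and then for all patterns.

\subsection{The Truncated Gram Matrix}

Fix a smooth even function $\theta$ with $0\le\theta\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define
\[
(X_\epsilon)_{ij}=\theta\big((\delta_i-\delta_j)/\epsilon\big)V_{ij},\qquad
\cQ_\epsilon=2\tr X_\epsilon V-\tr X_\epsilon^2-\tr V_\star^2 ,
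\]
\[
\|Z\|_\bullet=\max\Big(\|Z\|_{\ell^6\to\ell^6},\ \|Z^T\|_{\ell^6\to\ell^6},\ \max_{i,j}d(i,j)|Z_{ij}|\Big).
\]
The Riesz--Thorin theorem gives $\|Z\|\le\|Z\|_\bullet$. Multiplication by a coordinate projection does not increase $\|Z\|_\bullet$.

\begin{lem}\label{lem:trunc}
There is an absolute constant $\epsilon_0>0$ such that, for every pattern and $\rho\le\epsilon\le\epsilon_0$, we have $\|X_\epsilon\|_\bullet\le C\epsilon<1$ and
\[
\cQ_\epsilon\ge c\sum_{\rho\le|\eta|\le\epsilon}\frac{\eta^2}{s(m)^2}-C\rho\sum_{|\eta|>\epsilon}\frac{|\eta|}{s(m)^2}.
\]
In particular, $\|V_\star\|\le C\rho$.
\end{lem}

\begin{proof}
With $g(\eta)=\theta(\eta/\epsilon)\sin(\pi\eta)/\pi$, the off-diagonal entries of $X_\epsilon$ are
\[
(-1)^{i-j}g(\delta_i-\delta_j)/s(i-j)+O(\epsilon^2\br{i-j}^{-2}).
\]
Write $g(\eta)=\int\tilde g(\xi)e^{\ii\xi\eta}d\xi$. Then $\|\tilde g\|_1\le C(\|g\|_2\|g'\|_2)^{1/2}\le C\epsilon$, and Proposition~\ref{pro:H} applies for each $\xi$.

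Next, $\cQ_\epsilon$ equals \eqref{eq:pair} with $f_m(\eta)=(2\theta-\theta^2)(\eta/\epsilon)\,K(m+\eta)^2$. On $[-\epsilon,\epsilon]$ we have $f_m''=(2+O(\epsilon))/s(m)^2$, and we use \eqref{eq:convex}. Elsewhere $f_m\ge0$, and its interpolant is $O(\rho|\eta|/s(m)^2)$.
\end{proof}

\subsection{The Resolvent at a Maximally Even Pattern}
\label{sec:res}

In this subsection $\gcd(n,k)=1$. We prepare to compare two patterns that differ in one sample. A common translation of the nodes $x_j$ does not change $A$, so we place that sample at $\pm a$, where $a=\rho/2$. For a complex parameter $w$, put
\[
\tilde a=\frac{s(a)}{s'(a)},\qquad p=\frac{e_a+e_{-a}}2,\qquad q=\frac{e_a-e_{-a}}{2\tilde a},\qquad
\zeta=w\tilde a,\qquad \kappa=|\zeta|+\rho+k^{-1/2}.
\]
Then $\tilde a\asymp\rho$ and $\|p\|,\|q\|\le C$. We assume that $\kappa$ is below a small absolute constant. Given nodes $x_1,\dots,x_{k-1}$ with $|x_i-i|\le9\rho$, define the symmetric matrices
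\begin{equation}\label{eq:T}
T_\pm=(1+w)I-w\Big(e_{\pm a}e_{\pm a}^T+\sum_{i=1}^{k-1}e_{x_i}e_{x_i}^T\Big)=T\mp\zeta(pq^T+qp^T),
\qquad T=\tfrac12(T_++T_-).
\end{equation}
With $t_i=y_i+\xi(x_i-y_i)$ and $e'_t=\partial_te_t$, we have
\begin{equation}\label{eq:move}
\sum_i\big(e_{x_i}e_{x_i}^T-e_{y_i}e_{y_i}^T\big)=\int_0^1\sum_i(x_i-y_i)\big(e'_{t_i}e_{t_i}^T+e_{t_i}{e'_{t_i}}^{\!T}\big)\,d\xi .
\end{equation}
If $|t_i-i|\le\frac14$, the matrices with columns $e_{t_i}$ and $e'_{t_i}$ have the form required in Proposition~\ref{pro:H}. Taking $y_i=i$ and $x_0=\pm a$, we find for every admissible $b$ that
\begin{equation}\label{eq:near}
\|e^b(T_\pm-I)e^{-b}\|\le C|\zeta|,\qquad \|e^bT^{-1}e^{-b}\|\le2 .
\end{equation}

For $i\not\equiv0\pmod k$, let $x_i^\star$ be the unique point of $a+\rho\Z$ in $(i-a,i+a)$. Let $T_\star$ be the matrix $T$ for these nodes, and put
\[
u=T_\star^{-1}p,\qquad v=T_\star^{-1}q .
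\]
Since $x_{-i}^\star=-x_i^\star$, the operator $T_\star$ commutes with $f(t)\mapsto f(-t)$. Thus $u$ is even, $v$ is odd, and $p^TT_\star^{-1}q=0$. The following lemma shows that $u$ and $v$ decay like $1/\br i$, up to a pair of reciprocal weights.

\begin{lem}\label{lem:weight}
There is an admissible $b$ such that, for $i\in\Z_k$ and $|t-i|\le\frac14$,
\[
|u(t)|+|u'(t)|\le Ce^{b_i}/\br i,\qquad |v(t)|+|v'(t)|\le Ce^{-b_i}/\br i .
\]
\end{lem}

\begin{proof}
{\it Step 1: orthogonal polynomials.} For a function $f$ of period $k$, let
\[
\cL_\pm(f)=(1+w)\int_0^kf-w\Big(f(\pm a)+\sum_{i=1}^{k-1}f(x_i^\star)\Big).
\]
Let $\cN_\pm$ be the space of $f\in\cT_{k+1}$ such that $\cL_\pm(fg)=0$ for all $g\in\cT_{k-1}$. For $f\in\cT_{k+1}$ and $g\in\cT_{k-1}$ we have $|\cL_\pm(fg)-\int fg|\le C\kappa\|f\|\|g\|$. To see this, write $f$ as an orthogonal sum $e^{\ii\pi t/k}f_1+e^{-\ii\pi t/k}f_2$ with $f_1,f_2\in\cT_k$, move the exponentials onto $g$, and use \eqref{eq:near}.

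Each $f\in\cT_{k+1}$ is the sum of a {\it leading part} $\alpha_1\sin\pi t+\alpha_2\cos\pi t$ and some $g\in\cT_{k-1}$. If $f\in\cN_\pm$, testing against $\bar g$ gives $\|g\|\le C\kappa\|f\|$, and hence
\begin{equation}\label{eq:lead}
\|f\|\le C\sqrt k\,(|\alpha_1|+|\alpha_2|).
\end{equation}

Define $f_e,f_o$ by $f(\pm a)=f_e\pm\tilde af_o$, and let $\cL=\frac12(\cL_++\cL_-)$. Then $\cL_\pm(f)=\cL(f)\mp\zeta f_o$. For $f\in\cT_k$ we have $\cL(uf)=f_e$ and $\cL(vf)=f_o$. The numbers $\alpha=u_e$ and $\beta=v_o$ are bounded. For $g\in\cT_{k-1}$, these identities give
\begin{align*}
\cL_\pm(sug)&=s'(a)(\tilde a^2g_o\mp\zeta\alpha g_e),&
\cL_\pm(svg)&=s'(a)(g_e\mp\zeta\tilde a^2\beta g_o),\\
\cL_\pm(s'ug)&=s'(a)(g_e\mp\zeta\alpha g_o),&
\cL_\pm(s'vg)&=s'(a)(g_o\mp\zeta\beta g_e).
\end{align*}
Set $\gamma=\zeta(\alpha-\tilde a^2\beta)/(1-\zeta^2\alpha\beta)$, $\mu=\zeta\alpha\gamma-\tilde a^2$ and $\nu=1+\zeta\beta\gamma$. Substitution shows that
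\begin{equation}\label{eq:PQ}
P_\pm=(s\pm\gamma s')u+\mu s'v,\qquad Q_\pm=(s\mp\gamma s')v-\nu s'u
\end{equation}
belong to $\cN_\pm$. The numbers $\gamma$, $\mu$, $\nu-1$, $\|u-p\|$ and $\|v-q\|$ are $O(\kappa)$. By \eqref{eq:PP}, $u=K+O(\kappa)$ and $v=-K'+O(\kappa)$ on the disc $|t|\le2$, so
\begin{equation}\label{eq:core}
P_\pm(t)=\pi^{-1}\sin\pi t+O(\kappa),\qquad Q_\pm(t)=-\cos\pi t+O(\kappa)\qquad(|t|\le2).
\end{equation}

Let $2\hat u\cos\frac{\pi(k-1)t}k$ and $2\hat v\sin\frac{\pi(k-1)t}k$ be the terms of highest frequency in $u$ and $v$. The coefficients of $p$ and $q$ are $O(1/k)$, so $|\hat u|,|\hat v|\le C\kappa k^{-1/2}$. The leading parts of $P_\pm$ and $Q_\pm$ are
\[
p_0\sin\pi t\pm\gamma\hat u\cos\pi t,\qquad q_0\cos\pi t\mp\gamma\hat v\sin\pi t,
\]
where $p_0=k\hat u/\pi+\mu\hat v$ and $q_0=-k\hat v/\pi-\nu\hat u$. By \eqref{eq:core} and \eqref{eq:PP}, $\|P_\pm\|,\|Q_\pm\|\ge c$. Then \eqref{eq:lead} forces $k|\hat u|,k|\hat v|\ge ck^{-1/2}$. Consequently
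\begin{equation}\label{eq:p0}
|p_0|\asymp k|\hat u|,\qquad|q_0|\asymp k|\hat v|,\qquad \|P_\pm\|\le C\sqrt k|p_0|,\qquad\|Q_\pm\|\le C\sqrt k|q_0| .
\end{equation}

{\it Step 2: translation.} Choose $m_0$ with $m_0n\equiv-1\pmod k$, and put $\tau=m_0+1/n\in\rho\Z$. The periodically extended nodes of $\cL_-$ are the points of $a+\rho\Z$ in $[-a,a)+\Z$, and those of $\cL_+$ are its points in $(-a,a]+\Z$. All these points and both endpoints lie in $a+\frac1n\Z$, so translation by $\tau$ carries the first set onto the second. Therefore
\[
R_1=(-1)^{m_0}P_+(\cdot+\tau)-P_-,\qquad R_2=(-1)^{m_0}Q_+(\cdot+\tau)-Q_-
\]
belong to $\cN_-$. By \eqref{eq:p0} and $1/n=\rho/k$, their leading coefficients are $O(\kappa|p_0|/k)$ and $O(\kappa|q_0|/k)$. Thus $\|R_1\|\le C\kappa|p_0|/\sqrt k$ and $\|R_2\|\le C\kappa|q_0|/\sqrt k$.

An {\it orbit} is a sequence $t_l=t_0+l\tau$, $0\le l<k$, on one of the lines $\im t=\pm1$. Since $lm_0$ runs through $\Z_k$ and $0\le l/n<\rho$, inequality \eqref{eq:PP} and the Cauchy--Schwarz inequality give, on every orbit,
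\begin{equation}\label{eq:orbit}
\sum_l\big(|u|^2+|v|^2\big)(t_l)\le C,\qquad
\sum_l\big(|R_1Q_-|+|R_2P_-|+|R_1R_2|\big)(t_l)\le C\kappa|p_0q_0| .
\end{equation}

{\it Step 3: the product is nearly constant on orbits.} The functions $\Gamma_\pm=P_\pm Q_\pm$ have period $k$ and satisfy
\[
\Gamma_+-\Gamma_-=-2\gamma s'^2(\nu u^2+\mu v^2),\qquad
\Gamma_+(\cdot+\tau)-\Gamma_-=R_1Q_-+R_2P_-+R_1R_2 .
\]
By \eqref{eq:orbit}, $\Gamma_-$ varies by at most $C\kappa(1+|p_0q_0|)$ along an orbit. Each orbit meets $|t|\le2$ modulo $k$, and there $40\le|\Gamma_-|\le45$ by \eqref{eq:core}. On the other hand, the coefficient of $e^{-2\pi\ii t}$ in $\Gamma_-$ has modulus at least $|p_0q_0|/5$. Hence
\[
|p_0q_0|/5\le\sup_{\im t=1}|\Gamma_-|\le45+C\kappa(1+|p_0q_0|).
\]
It follows that $|p_0q_0|\le C$, and then that $|\Gamma_\pm|\asymp1$ on both lines.

{\it Step 4: the weight.} On these lines $|s'|\le C$, $|Q_+|\le C|s|(|u|+|v|)$, and $|s(t)|\asymp\br i$ when $|\re t-i|\le2$. From \eqref{eq:PQ} and $1/P_+=Q_+/\Gamma_+$ we obtain
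\[
\frac{P_-}{P_+}=1-\frac{2\gamma s'u}{P_+}=1-2\gamma\frac{s'}s+O\big(\kappa(|u|^2+|v|^2)\big),\qquad
\frac{(-1)^{m_0}P_+(\cdot+\tau)}{P_-}=1+\frac{R_1Q_-}{\Gamma_-}.
\]
Let $\im t=\pm1$ and $|\re t-i|\le\frac12$, and write $i\equiv lm_0\pmod k$ with $0\le l<k$. The point $t_0=t-l\tau$ has real part within $1$ of $k\Z$, so $|P_-(t_0)|\asymp1$. Along its orbit, $(s'/s)(t_j)=H_{jm_0,0}+O(\br{jm_0}^{-2})$. Multiplying the two ratios along the orbit and using \eqref{eq:orbit}, we find
\[
|P_-(t)|\asymp e^{b_i},\qquad|Q_-(t)|\asymp e^{-b_i},\qquad\text{where }\ b_{lm_0}=-2\re\gamma\sum_{j=1}^lH_{jm_0,0}.
\]
Define $h$ by $h_{lm_0}=l/k$ for $0\le l<k$. Then $h_j-h_{j-m_0}=1/k-1_{\{j=0\}}$, and the rows of $H$ sum to zero, so $(Hh)_j-(Hh)_{j-m_0}=-H_{j0}$. Thus $b=2\re\gamma\,(Hh-(Hh)_0)$ is admissible, and $b_0=0$.

On the two lines, the system \eqref{eq:PQ} for $u,v$ has determinant $s^2+O(\kappa)$. Solving it and using \eqref{eq:slow},
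\[
|u(t)|\le C\big(e^{b_i}\br i^{-1}+e^{-b_i}\br i^{-2}\big)\le Ce^{b_i}/\br i .
\]
Since $e^{b_j}/\br j\le \br{i-j}^{5/4}e^{b_i}/\br i$, the function $u(t)e^{-(t-i)^2}$ is $O(e^{b_i}/\br i)$ on the whole of both lines. The maximum principle extends this bound to the strip between them, and Cauchy's estimate bounds $u'$. The argument for $v$ is the same, with $-b$ in place of $b$.
\end{proof}

\subsection{Nearly Even Patterns}

\begin{lem}\label{lem:tame}
If $\osc\delta\le7\rho$, then $|\tr V^r-\tr V_\star^r|\le(C\rho)^r\,\cU(\delta)$ for all integers $r\ge1$.
\end{lem}

\begin{proof}
Suppose first that $\gcd(n,k)=1$ and $k\ge C$. In this case we allow $\osc\delta\le9\rho$. The $\delta_j$, $j\in\Z_k$, are distinct modulo $\rho$. If $\delta$ is not maximally even, lower its largest entry by $\rho$. This gives a pattern of no greater oscillation. After relabeling and translating the nodes, the move takes $x_0$ from $a$ to $-a$, as in Section~\ref{sec:res}. Let
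\[
E=\{i\ne0:x_i\ne x_i^\star\}=\{i:\delta_0-\delta_i>\rho\},\qquad \Sigma=\sum_{i\in E}s(i)^{-2}.
\]
The move lowers $\lfloor|\delta_0-\delta_i|/\rho\rfloor$ by one for $i\in E$ and leaves it at zero for the other $i$. So it lowers $\cU$ by exactly $2\Sigma$.

Let $|w|\le c/\rho$. The values of $\det(I-wV)$ before and after the move are $\det T_\pm$. By \eqref{eq:T},
\[
\det T_\pm/\det T=(1\mp\zeta p^TT^{-1}q)^2-\zeta^2(p^TT^{-1}p)(q^TT^{-1}q).
\]
Both ratios are close to $1$. Hence $|\log\det T_+-\log\det T_-|\le C|p^TT^{-1}q|$, for the branches that vanish at $w=0$. Write $T=T_\star-wY$, where $Y$ is \eqref{eq:move} with $y_i=x_i^\star$ and the sum restricted to $E$. As $p^TT_\star^{-1}q=0$, the resolvent identity gives
\[
p^TT^{-1}q=w\,u^TYv+w^2(e^{-b}Yu)^T(e^bT^{-1}e^{-b})(e^bYv),
\]
where $b$ comes from Lemma~\ref{lem:weight}. That lemma, \eqref{eq:move} and Proposition~\ref{pro:H} yield
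\[
|u^TYv|\le C\rho\Sigma,\qquad\|e^{-b}Yu\|+\|e^bYv\|\le C\rho\sqrt\Sigma .
\]
By \eqref{eq:near}, the move changes $\log\det(I-wV)$ by at most $C\Sigma$. Each move lowers $\cU$ by at least $2/k^2$, so repetition ends at a maximally even pattern. Adding up,
\[
|\log\det(I-wV)-\log\det(I-wV_\star)|\le C\,\cU(\delta)\qquad(|w|\le c/\rho).
\]
Cauchy's estimate for the coefficient of $w^r$ proves the claim in this case.

Now let $(n,k)$ be arbitrary, and shift the pattern so that $n_0=0$. Let $N$ be a large multiple of $k$. Then $k'=Nk$ and $n'=Nn+1$ are coprime. With $\rho'=k'/n'$, the integers $n_0,\dots,n_{k'-1}$ form an $(n',k')$ pattern $\delta'$, where $\delta'_j=\delta_j-\rho n_j/n'$ for $0\le j<k'$. In particular, $\osc\delta'\le9\rho'$. We claim that its matrix $V'$ satisfies
\begin{equation}\label{eq:cover}
\lim_{N\to\infty}N^{-1}\tr V'^{\,r}=\tr V^r,\qquad\limsup_{N\to\infty}N^{-1}\cU(\delta')\le\cU(\delta).
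\end{equation}
Let $V''$ belong to the $(Nn,Nk)$ pattern that repeats $\delta$. Grouping frequencies modulo $N$ splits the frame operator $G_{k'}^HG_{k'}$ of that pattern into $N$ blocks, each with the spectrum of $A$. Hence $\tr V''^{\,r}=N\tr V^r$. Moreover, $|V'_{ij}-V''_{ij}|\le C|i-j|/(k'd(i,j))$, with $d$ now taken in $\Z_{k'}$. Thus $\|V'-V''\|_F^2\le C\log k'$. Both matrices have norm at most $1$, so the traces of their $r$th powers differ by at most $Cr\sqrt{k'\log k'}$. This gives the first limit. For the second, write
\[
\cU(\delta')=\sum_{m\in\Z\setminus\{0\}}m^{-2}\sum_{j=0}^{k'-1}\big\lfloor|\delta'_{j+m}-\delta'_j|/\rho'\big\rfloor .
\]
Each floor is at most $9$. For all but $|m|$ values of $j$ it equals $\lfloor|n_{j+m}-n_j-m/\rho'|\rfloor$, which has period $k$ in $j$. As $\rho'\to\rho$ and the floor is upper semicontinuous, \eqref{eq:cover} follows.

Apply the same construction to a maximally even $(n,k)$ pattern, for which $\cU=0$. The coprime case compares both resulting patterns with the maximally even $(n',k')$ pattern. The triangle inequality and \eqref{eq:cover} finish the proof.
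\end{proof}

\subsection{Arbitrary Patterns}

We shall cut an arbitrary $\delta$ into layers of height $O(\rho)$. The next lemma controls the interaction of layers that are not adjacent. For an interval $\cJ=[y-2\rho,y+2\rho]$, call $(i,j)$ a {\it crossing pair} if the segment joining $\delta_i$ and $\delta_j$ meets $\cJ$ in length at least $\rho$. Let $\cU_\cJ$ be the sum of $s(i-j)^{-2}$ over ordered crossing pairs.

\begin{lem}\label{lem:sep}
Let $\Omega_+\subset\{i:\delta_i\ge y+2\rho\}$ and $\Omega_-\subset\{i:\delta_i\le y-2\rho\}$. If $W=Z_1\cdots Z_r$ with $\|Z_l\|_\bullet\le1$ for each $l$, then
$\|1_{\Omega_\pm}W1_{\Omega_\mp}\|_F^2\le C^r\,\cU_\cJ$.
\end{lem}

\begin{proof}
Bisect $\Z_k$ repeatedly, as evenly as possible, until single points remain. In the resulting tree of arcs, a child has between $\frac13$ and $\frac23$ of the points of its parent. For an arc $I$, let $\mu_I$ be normalized counting measure on $I$, and let $\nu(I)$ be the fraction of crossing pairs in $I^2$. An arc containing $i$ and $j$ has more than $d(i,j)$ points, so summing a geometric series gives $\sum_I\nu(I)\le C\cU_\cJ$. We first show that
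\begin{equation}\label{eq:tree}
\sum_I\big(\mu_I(\Omega_+)\mu_I(\Omega_-)\big)^{2/3}\le C\,\cU_\cJ .
\end{equation}

Fix $I$. By symmetry, assume that $\delta\le y$ on at least half of $I$. The set $B=\{\delta\ge y+\rho\}$ then has $\mu_I(B)\le\min(\frac12,\nu(I))$. Consider the maximal descendants $J$ of $I$ with $\mu_J(B)>\frac12$. They cover $\Omega_+\cap I$. Their parents $\hat J$ are distinct, and $|\hat J|\le6|B\cap I|\le6\nu(I)|I|$. Since $\delta<y+\rho$ on at least half of $\hat J$, we have $\mu_{\hat J}(\Omega_+)\le\nu(\hat J)$. Therefore
\[
\mu_I(\Omega_+)\le\sum_J\frac{|\hat J|}{|I|}\nu(\hat J)\le(6\nu(I))^{1/2}S_I,\qquad
S_I=\sum_{I'\subseteq I}\Big(\frac{|I'|}{|I|}\Big)^{1/2}\nu(I'),
\]
where $I'$ runs over arcs of the tree. Young's inequality gives $\mu_I(\Omega_+)^{2/3}\le2\nu(I)+S_I$. Another geometric series gives $\sum_IS_I\le C\sum_I\nu(I)$, which proves \eqref{eq:tree}.

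Next we show that every arc $I$ satisfies
\begin{equation}\label{eq:l6}
\sum_{i\in I}\ \sum_{j:\,d(i,j)\ge|I|/8}|W_{ij}|^6\le C^r|I|^{-4}.
\end{equation}
Put $\ell=|I|/16$ and cover $I$ by at most $16$ arcs $J_0$ of diameter less than $\ell$. For each of them let $J_l=\{j:d(j,J_0)\le l\ell/r\}$. It suffices to bound the entrywise $\ell^6$ norm of
\[
1_{J_0}W1_{J_r^c}=\sum_{l=1}^r\big(1_{J_0}Z_11_{J_1}\cdots Z_{l-1}\big)\big(1_{J_{l-1}}Z_l1_{J_l^c}\big)\big(Z_{l+1}\cdots Z_r1_{J_r^c}\big).
\]
The outer factors act as $\ell^6$ contractions on columns and on rows, respectively. At most $2m$ pairs at distance $m$ join an arc to its complement. So the sixth powers of the moduli of the entries of the middle factor add up to at most $\sum_{m>\ell/r}2m^{-5}\le C(r/\ell)^4$. This proves \eqref{eq:l6}.

By H\"older's inequality and \eqref{eq:l6}, the sum of $|W_{ij}|^2$ over $i\in\Omega_\pm\cap I$ and $j\in\Omega_\mp\cap I$ with $d(i,j)\ge|I|/8$ is at most $C^r(\mu_I(\Omega_+)\mu_I(\Omega_-))^{2/3}$. Sum this over the tree using \eqref{eq:tree}, and average over the $k$ rotations of the tree. A pair at distance $d$ is counted in at least $\frac34$ of the rotations. Indeed, the root counts it if $k<4d$. Otherwise, take the generation $g$ with $4d\le k/2^g<8d$. Its arcs have at most $8d$ points, and they separate the pair in a fraction at most $2^gd/k\le\frac14$ of the rotations.
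\end{proof}

\begin{lem}\label{lem:global}
Let $7\rho\le\epsilon\le\epsilon_0$ and $X=X_\epsilon$. For every pattern and every integer $r\ge1$,
\[
|\tr X^r-\tr V_\star^r|\le(C\epsilon)^r\rho^{-2}\cD,\qquad|\tr X^r(V-X)|\le(C\epsilon)^r\rho^{-1}\cD .
\]
\end{lem}

\begin{proof}
Let $\delta^l$, $l\in\Z$, be the maximally even pattern with values in $((3l-1)\rho,3l\rho]$. Pointwise minima and maxima of patterns, denoted by $\wedge$ and $\vee$, are patterns. The sets
\[
\Omega_+^l=\{\delta>\delta^{l+1}\}=\{\delta>(3l+3)\rho\},\qquad\Omega_-^l=\{\delta<\delta^l\}=\{\delta\le(3l-1)\rho\}
\]
are separated by $\cJ_l=[(3l-1)\rho,(3l+3)\rho]$. These intervals have bounded overlap, so $\sum_l\cU_{\cJ_l}\le C\cU(\delta)$.

Fix $l$. Let $X_{00},X_{10},X_{01},X_{11}$ be the truncated matrices of
\[
(\delta\wedge\delta^{l+1})\vee\delta^l,\qquad(\delta\wedge\delta^{l+2})\vee\delta^l,\qquad\delta\wedge\delta^{l+1},\qquad\delta\wedge\delta^{l+2},
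\]
respectively. The first subscript affects the pattern only on $\Omega_+^l$, and the second only on $\Omega_-^l$. Let $\Pi_\pm$ be the projections onto these sets. Since the $(i,j)$ entry depends only on the values at $i$ and $j$, we can write
\[
X_{\alpha\beta}=X_{00}+\alpha(\Pi_+Z_1+Z_2\Pi_+)+\beta(\Pi_-Z_3+Z_4\Pi_-)+\alpha\beta(\Pi_+Z_5\Pi_-+\Pi_-Z_5\Pi_+),
\]
where $\|Z_i\|_\bullet\le C\epsilon$ by Lemma~\ref{lem:trunc}. Expand $\tr(X_{11}^r-X_{01}^r-X_{10}^r+X_{00}^r)$. At most $7^r$ terms survive, and each contains both $\Pi_+$ and $\Pi_-$. By cyclicity, each has the form $\tr(\Pi_+W\Pi_-W')$, where $W$ and $W'$ together have $r$ factors of norm $\|\cdot\|_\bullet\le C\epsilon$. The term vanishes if either product is empty. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sep} give
\begin{equation}\label{eq:layer}
|\tr X_{11}^r-\tr X_{01}^r|\le|\tr X_{10}^r-\tr X_{00}^r|+(C\epsilon)^r\,\cU_{\cJ_l}.
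\end{equation}

Let $\tilde\delta$ be either of the first two patterns. Its values lie in $((3l-1)\rho,(3l+6)\rho]$, so truncation does not change its matrix and Lemma~\ref{lem:tame} applies. If $\tilde\delta_i-\tilde\delta_j\ge\rho$, then entry $i$ was not raised and entry $j$ was not lowered in passing from $\delta$ to $\tilde\delta$. Thus $[\tilde\delta_j,\tilde\delta_i]\subset[\delta_j,\delta_i]$. The ranges have bounded overlap as $l$ varies, so the numbers $\cU(\tilde\delta)$ add up to at most $C\cU(\delta)$. The differences on the left of \eqref{eq:layer} telescope to $\tr X^r-\tr V_\star^r$. Summing over $l$ and applying Lemma~\ref{lem:det} proves the first claim.

The matrix $V-X$ is supported on pairs with $|\delta_i-\delta_j|>7\rho$. Each such pair lies in $\Omega_\pm^l\times\Omega_\mp^l$ for some $l$. By Lemma~\ref{lem:sep}, the restriction of $X^r$ to these pairs has Frobenius norm at most $(C\epsilon)^r\cU^{1/2}$. Lemma~\ref{lem:det} gives $\|V-X\|_F^2\le36\cD$ and $\cU\le C\cD/\rho^2$, and the second claim follows.
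\end{proof}

We can now prove the main inequality. For a function $\psi$ on $(0,\infty)$, write
\[
\Delta\psi=\tr\psi(A)-\tr\psi(A_\star).
\]
Let $\hub(\lambda)$ equal $(\lambda-1)^2$ for $\lambda\le2$ and $2\lambda-3$ for $\lambda\ge2$.

\begin{thm}\label{thm:main}
Let $\psi:(0,\infty)\to\mathbb R$ be analytic at $1$, with $\psi(1)=0$ and $\psi\ge2\beta\hub$ for some $\beta>0$. There is a constant $C_\psi$, independent of $n$ and $k$, such that for $\rho\le1/C_\psi$ every pattern satisfies
\[
\Delta\psi\ge-C_\psi\,\rho\,\cD .
\]
\end{thm}

\begin{proof}
Put $\psi_1=\psi-\beta\hub\ge\beta\hub$. Near $z=0$ we have $\psi_1(1+z)=\sum_{r\ge2}a_rz^r$, with $a_2>0$. Thus $\psi_1$ is convex on some interval $|\lambda-1|\le r_0<1$, and it is at least $\beta r_0|\lambda-1|$ outside that interval. Its tangent at any point close enough to $1$ therefore lies below it on all of $(0,\infty)$.

Let $\epsilon=\Lambda\rho$ and $X=X_\epsilon$, where $\Lambda\ge7$ will depend only on $\psi$. For small $\rho$, Proposition~\ref{pro:trace} with $B=I+X$ and Lemma~\ref{lem:global} give
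\[
\Delta\psi_1\ge a_2\cQ_\epsilon+\sum_{r\ge3}a_r\big[\tr X^r-\tr V_\star^r+r\tr X^{r-1}(V-X)\big]\ge a_2\cQ_\epsilon-C_\psi\Lambda^3\rho\,\cD .
\]
The same proposition with $B=I+X_{\epsilon_0}$ gives $\Delta\hub\ge\cQ_{\epsilon_0}$.

It remains to bound $\beta\cQ_{\epsilon_0}+a_2\cQ_\epsilon$ from below by Lemma~\ref{lem:trunc}. Pairs with $|\eta|\le\epsilon$ contribute a nonnegative amount. A pair with $\epsilon<|\eta|\le\epsilon_0$ contributes at least $(c\beta\eta^2-Ca_2\rho|\eta|)/s(m)^2$, which is nonnegative once $\Lambda\ge Ca_2/(c\beta)$. By Lemma~\ref{lem:det}, the pairs with $|\eta|>\epsilon_0$ contribute at least $-C_\psi\rho\cD$ in total.
\end{proof}

\section{Performance Analysis and Classification of Criteria}
\label{sec:class}

\subsection{The Best Systematic Frames}

A {\it cost} is a convex function $\phi:(0,\infty)\to\mathbb R$ that is analytic at $1$ and has $\phi''(1)>0$. It has a {\it logarithmic barrier} if
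\[
\liminf_{\lambda\to0}\ \phi(\lambda)/\log(1/\lambda)>0 .
\]
Since $\tr A=k$, subtracting an affine function from $\phi$ does not change $\Delta\phi$. In the proofs we therefore normalize $\phi(1)=\phi'(1)=0$.

\begin{thm}\label{thm:best}
For each cost $\phi$ there is a constant $R_\phi$ such that the patterns minimizing $\sum_i\phi(\lambda_i(G_kG_k^H))$ are exactly the maximally even ones in each of the following cases:\\
i. $\phi$ has a logarithmic barrier and $n\ge R_\phi k$. In this case every pattern satisfies $\Delta\phi\ge c_\phi\cD$.\\
ii. $n\ge R_\phi k\log k$.
\end{thm}

\begin{proof}
Let $L(\lambda)=\lambda-1-\log\lambda$. Then $\Delta L=\cD$ and $L\ge c\hub$. By Lemma~\ref{lem:det}, $\cD>0$ unless the pattern is maximally even.

i. We have $\phi\ge2\beta L$ for some $\beta>0$. This follows near $0$ from the barrier, near $1$ from $\phi''(1)>0$, and elsewhere from convexity. Theorem~\ref{thm:main} applied to $\phi-\beta L$ gives $\Delta\phi\ge(\beta-C_\phi\rho)\cD$.

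ii. Let $c_1=\phi(\frac12)>0$. Let $\psi\le\phi$ agree with $\phi$ on a short interval around $1$ and follow the endpoint tangents outside it. Choose the interval so that the Lipschitz constant of $\psi$ is at most $c_1/10$. Let $L_0$ agree with $L$ on $[\frac12,\infty)$ and with its tangent at $\frac12$ elsewhere. Then $L_0$ is nonnegative and $1$-Lipschitz.

Suppose that $A$ has $h$ eigenvalues below $\frac12$. Its principal minors of order $k-h$ add up to an elementary symmetric function of its eigenvalues. So one of them is at least $k^{-h}\prod_{\lambda_i\ge1/2}\lambda_i$. Keep the corresponding rows of $G$ and add $h$ rows, each time choosing one farthest from the current span. Since $G^HG=\frac nkI$, each squared distance is at least $1/k$. We obtain a pattern whose matrix $A'$ satisfies
\[
\det A'\ge k^{-2h}\prod_{\lambda_i\ge1/2}\lambda_i .
\]
Primes will refer to this pattern. The exchange changes $G_k^HG_k$ by at most $2h$ in trace norm. As $\phi-\psi\ge0.9c_1$ on $(0,\frac12)$, Proposition~\ref{pro:trace} gives
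\begin{equation}\label{eq:ex1}
\Delta\phi\ge\Delta'\psi+c_1h/2 .
\end{equation}
Moreover, $\sum_{\lambda_i\ge1/2}(\lambda_i-1)\ge0$, so
\[
-\log\det A'\le\tr L_0(A)+2h\log k\le\tr L_0(A')+5h\log k .
\]
Since $L_0=L$ on the spectrum of $A_\star$, this says that $\cD'\le\Delta'L_0+5h\log k$. For a large constant $B=B_\phi$, Theorem~\ref{thm:main} applies to $B\psi-L_0$. For small $\rho$ it yields
\begin{equation}\label{eq:ex2}
\cD'/2\le B\Delta'\psi+5h\log k .
\end{equation}

If $h=0$, the two patterns coincide, and \eqref{eq:ex1} and \eqref{eq:ex2} give $\Delta\phi\ge\cD/(2B)$. Now let $h\ge1$. If $\Delta'\psi<0$, then $\cD'\le10h\log k$ by \eqref{eq:ex2}, and Theorem~\ref{thm:main} gives $\Delta'\psi\ge-C_\phi\rho h\log k$. So $\Delta'\psi\ge-c_1h/4$ in all cases, provided that $\rho\log k$ is small. Then $\Delta\phi>0$ by \eqref{eq:ex1}.
\end{proof}

\begin{rem}
In case ii, the constants depend only on a lower bound for $\phi''(1)$ and on a radius and a bound for the analytic extension of the normalized $\phi$ about $1$. After scaling, these are uniform over the costs $1/(\lambda+z)$ and $-\log(\lambda+z)$, $z\ge0$. Hence there is an absolute $R$ such that, for $n\ge Rk\log k$, the maximally even pattern minimizes the mean-squared error and maximizes the mutual information of the Gaussian channel $G_k$ with white Gaussian input at every signal-to-noise ratio.
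\end{rem}

For the variance, the result also holds at high rates. This is the case in which transmitting only the parity samples gives a large compression ratio.

\begin{cor}\label{cor:var}
There is an absolute constant $R$ such that, if $n\ge Rk$ or $n\ge R(n-k)$, a systematic $(n,k)$ BCH-DFT frame has the least codeword variance if and only if its pattern is maximally even. For $n\ge Rk$, the minimum is
\[
\frac{\sigma_y^2}{\sigma_x^2}=1+(2+O(\rho))\,\rho^2\sum_{m\ge1}\frac{\{m/\rho\}(1-\{m/\rho\})}{m^2}.
\]
\end{cor}

\begin{proof}
For $n\ge Rk$, apply Theorem~\ref{thm:best} to $1/\lambda$. The value follows from $\tr A_\star^{-1}=k+\tr V_\star^2A_\star^{-1}$, the bound $\|V_\star\|\le C\rho$, and \eqref{eq:V2}.

Let $\bar A$ be the Gram matrix of the complementary pattern in the $(n,n-k)$ code formed by the unused DFT columns, which are also cyclically consecutive. Complementary square blocks of a unitary matrix have the same singular values, apart from those equal to $1$. Hence
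\[
\frac nk\tr A^{-1}-k=\frac n{n-k}\tr\bar A^{-1}-(n-k).
\]
Complementation preserves maximal evenness, so the second case reduces to the first. If $n-k=1$, every pattern is maximally even.
\end{proof}

\subsection{Sharpness of the Conditions}

\begin{thm}\label{thm:sharp}
Let $\phi$ be a cost without a logarithmic barrier. For every $R$ there is a code with $n\ge Rk$ for which the maximally even pattern does not minimize $\tr\phi(A)$. If $\phi$ is bounded on $(0,1]$, then for every large $k$ there is such a code with $n\ge c_\phi k\log k$.
\end{thm}

\begin{proof}
Take $n=M(k+1)$, where $M$ is a large integer. The $k+1$ rows of $G$ with indices divisible by $M$ form a tight frame. Omitting one of them gives a pattern with one eigenvalue $1/k$ and $k-1$ eigenvalues $1+1/k$. Its cost is $\phi(1/k)+O_\phi(1/k)$.

For $m\le k/(2M)$ we have $\{m/\rho\}=mM/k\le\frac12$. So \eqref{eq:V2} and $\|V_\star\|\le C\rho$ give
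\[
\tr\phi(A_\star)\ge c_\phi\tr V_\star^2\ge\frac{c_\phi}M\log\frac k{2M}.
\]
The normalized $\phi$ is nonnegative and decreasing on $(0,1]$. Without a barrier, $\phi(1/k)=o(\log k)$ along a sequence of integers $k$. For each fixed large $M$, the first pattern is eventually better along that sequence. If $\phi$ is bounded on $(0,1]$, it is better for all large $k$ with $M=\lceil\beta\log k\rceil$, provided that $\beta=\beta_\phi>0$ is small.
\end{proof}

Theorems~\ref{thm:best} and \ref{thm:sharp} together classify the costs.

\begin{cor}
Maximally even patterns minimize a cost $\phi$ for all codes of sufficiently low rate if and only if $\phi$ has a logarithmic barrier.
\end{cor}

\subsection{Numerical Examples}

Table~\ref{tab} lists some complex codes whose eigenvalues are available in closed form. The first example shows that it is not enough for every gap to equal $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, since the order of the gaps also matters. In the last two rows, the pattern with the larger determinant has the larger variance. Thus Corollary~\ref{cor:var} does not come from a monotone relation between the two criteria.

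\begin{table}[h]
\caption{Patterns described by their cyclic gaps. Here $z=\sin(\pi/n)$. The first pattern of each code is maximally even.}
\label{tab}
\centering
\begin{tabular}{llcc}
\toprule
Code & Gaps & $\sum1/\lambda_i$ & $\prod\lambda_i$\\
\midrule
$(4M+2,4)$ & $M,\,M+1,\,M,\,M+1$ & $(4-4z^2)/(1-z^2)^2$ & $(1-z^2)^2$\\
 & $M,\,M,\,M+1,\,M+1$ & $(4-2z^2+4z^4)/(1-z^2)^2$ & $(1-z^2)^3$\\
\midrule
$(420,20)$ & $21,21,\dots,21$ & $20$ & $1$\\
 & $14,28,\dots,14,28$ & $26.67$ & $0.056$\\
 & $20,\dots,20,40$ & $38.10$ & $0.126$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:con}

At all sufficiently low and all sufficiently high rates, and for every block length, the systematic BCH-DFT frames of least variance are those with maximally even data positions. At low rates the same holds for every cost with a logarithmic barrier, and it fails for every other cost. A redundancy of order $\log k$ is sufficient for all costs, and this order cannot be lowered for costs bounded at $0$. We have not computed the thresholds, and the argument does not determine the best frame at intermediate rates.

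\begin{thebibliography}{99}

\bibitem{VL} M.~Vaezi and F.~Labeau, ``Systematic DFT frames: Principle and eigenvalues structure,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{VL2} M.~Vaezi and F.~Labeau, ``Systematic DFT frames: Principle, eigenvalues structure, and applications,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013; arXiv:1207.6146.

\bibitem{NC} R.~Negi and J.~Cioffi, ``Pilot tone selection for channel estimation in a mobile OFDM system,'' \emph{IEEE Trans. Consum. Electron.}, vol.~44, 1998.

\bibitem{St} H.~Steendam, ``On the selection of the redundant carrier positions in UW-OFDM,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.

\bibitem{Hu} J.~Hubbard, ``Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts,'' \emph{Phys. Rev. B}, vol.~17, 1978.

\bibitem{PU} V.~L. Pokrovsky and G.~V. Uimin, ``On the properties of monolayers of adsorbed atoms,'' \emph{J. Phys. C}, vol.~11, 1978.

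\bibitem{CD} J.~Clough and J.~Douthett, ``Maximally even sets,'' \emph{J. Music Theory}, vol.~35, 1991.

\bibitem{SU} R.~Shah and J.~Urschel, ``On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices,'' arXiv:2604.15135, 2026.

\bibitem{WA} E.~Wind-Andersen, ``Alias geometry and density compensation in perturbed Fourier sampling,'' arXiv:2611.02379, 2026.

\bibitem{Le} P.~Lemberger, ``Segregation in the Falicov--Kimball model,'' \emph{J. Phys. A}, vol.~25, 1992.

\bibitem{GU} C.~Gruber and D.~Ueltschi, ``The Falicov--Kimball model,'' arXiv:math-ph/0502041, 2005.

\bibitem{AL} S.~Aubry and P.~Y. Le~Daeron, ``The discrete Frenkel--Kontorova model and its extensions I,'' \emph{Physica D}, vol.~8, 1983.

\bibitem{Si} B.~Simon, \emph{Orthogonal Polynomials on the Unit Circle}. Amer. Math. Soc., 2005.

\bibitem{Ng} H.-M. Nguyen, ``Some inequalities related to Sobolev norms,'' \emph{Calc. Var. Partial Differential Equations}, vol.~41, 2011.

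\bibitem{Ca} E.~Carlen, ``Trace inequalities and quantum entropy: An introductory course,'' \emph{Contemp. Math.}, vol.~529, 2010.

\bibitem{Bh} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Ga} J.~B. Garnett, \emph{Bounded Analytic Functions}, revised 1st ed. Springer, 2007.

\end{thebibliography}

\end{document}
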